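# On the Necessity of Cross-Modal Misalignment in Joint-Embedding Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint-embedding methods such as CLIP train two encoders with a loss that sees only the paired embeddings. Identifiability theory holds that they recover the semantic variables on which image and text agree exactly, but Cai et al. observed that the standard argument gives only local recovery. We determine what any such objective can recover globally. For every distribution of pairs we construct a σ-algebra of semantic features, the *identifiable factor*. Every objective has a minimizing sequence that predicts no feature better than this factor does. One fixed objective recovers the whole factor, for all distributions and along all minimizing sequences. We then compute the factor under random selection and perturbation of continuous semantic variables. If a single variable is always aligned, the factor is trivial. Otherwise, for generic densities, an explicit combinatorial rule gives the variables that generate it. Under a full-support condition we obtain a formula for every density, even when variables are missing not at random. In these models, misalignment is what makes a recovery guarantee possible.

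## 1 Introduction

Many multimodal representations are learned by joint embedding. An image and its caption are encoded separately, and a loss is computed from the embeddings alone [13]. The loss never compares an embedding with its input, so any guarantee that semantics are retained must come from the way the pairs are coupled.

There are two accounts of this coupling. In the first, exactly shared content is what gets identified [2, 3, 4]. Cai et al. [1] extend this account to captions that omit or perturb semantic variables, and conclude that the unaffected block is the one recovered. In the second, exactly shared content is a shortcut that lets the encoders ignore everything else [9, 10, 11].

The revised version of [1] sharpens the conflict. It exhibits smooth many-to-one encoders that attain the optimum of the alignment–entropy objective, and weakens its own guarantee to local recovery. It also leaves randomly missing variables as an open problem. One might hope that a better loss would restore global recovery, which leads to our question:

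> *Which semantic features can any joint-embedding objective guarantee to recover, and how does the answer depend on cross-modal misalignment?*

Our approach is to study imitation. If each encoder can turn its own input into a fabricated one, and the fabricated pairs have nearly the law of real pairs, then the loss cannot distinguish them. Limits of such imitations form a compact semigroup. Its minimal idempotent is a conditional expectation, and its range consists of the features that cannot be fabricated.

**Contributions.** Related work is discussed in Appx. B.

- We characterize the best recovery guarantee over all objectives, for every pair distribution, and give one objective that always attains it (Thm. 4.1).
- We determine the generically identifiable variables for every law of selection and perturbation patterns. There are some exactly when no variable is always aligned (Thm. 4.2).
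- We give an exact formula for all densities under full support, including variables missing not at random (Thm. 4.3).
- We show that the CLIP loss can guarantee nothing in models where every variable is identifiable (§4.2).

## 2 Preliminaries: Joint-Embedding Objectives

Let $\mathcal Z$ be an uncountable compact metric space, such as a sphere. Encoders are Borel maps $f_x,f_t$ from images and texts to $\mathcal Z$. Write $\nu$ for the law of $(f_x(x),f_t(t))$.

**Definition 2.1** (Objective). An *objective* is a real function $\mathcal L(\nu)$ that is bounded below and upper semicontinuous under weak convergence. A sequence of encoder pairs is *minimizing* if its loss tends to the infimum over all encoder pairs.

The expectation of any continuous function of a finite batch of embedded pairs is an objective. Infima of such expectations, if bounded below, are objectives too, so temperatures, critics and predictors may be learned. This covers the InfoNCE, sigmoid, spectral and covariance-based losses. Objectives involving differential entropy are treated in Appx. D.

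Our positive results use one particular objective. Enumerate as $\Gamma_1,\Gamma_2,\dots$ the matrices, of all sizes, with nonnegative rational entries summing to one. Define

$$
\mathcal L_{\rm univ}(\nu)=\sum_{j\ge1}2^{-j}\inf_{a,b}\big\|\mathbb E_{(u,v)\sim\nu}[a(u)b(v)^\top]-\Gamma_j\big\|_F^2. \tag{1}
$$

The heads $a,b$ range over continuous maps from $\mathcal Z$ to probability simplices of the matching sizes. Each term resembles the Barlow Twins loss [14], with a general joint distribution as its target. Each term is upper semicontinuous and at most $2$, so (1) is an objective.

## 3 Problem Formulation via a Generative Perspective

### 3.1 A Latent Variable Model with Random Misalignment

**Latent space.** Let $s$ be the semantics of the image and $c$ the content of the caption. The pair $(s,c)$ has an arbitrary law $P$ on standard Borel spaces. Following [1], we observe

$$
x=g_x(s,m_x),\qquad t=g_t(c,m_t).
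$$

The maps $g_x,g_t$ are Borel injections. The modality-specific variables $m_x,m_t$ are atomless and independent of each other and of $(s,c)$. Thm. 4.1 needs nothing more.

**Text generation.** For the remaining results, $s\in(0,1)^n$ and $c\in((0,1)\cup\{\bot\})^n$, where $\bot$ marks an omitted variable.

**Definition 3.1** (Misalignment pattern). The *selected set* is $\theta=\{i:c_i\ne\bot\}$, the *aligned set* is $K=\{i:c_i=s_i\}$, and the *perturbed set* is $A=\theta\setminus K$. The pair $(\theta,K)$ is the *pattern*.

The loss is never given the pattern, and the text need not reveal which variables were perturbed.

### 3.2 Model Assumptions for Theoretical Analysis

We use two alternative assumptions. Both allow dependent semantic variables.

**Assumption 3.1** (Random patterns). The vector $s$ has a density $p$. The pattern is drawn independently of $s$ from a law $\mu$. Given a pattern with $A\neq\emptyset$, the values $c_A$ are drawn from a conditional density $q_{\theta,K}(\cdot\mid s_A)$.

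Under this assumption, "pattern" means a pattern of positive probability. The mechanism of [1] is the case in which $\theta$ is fixed and some selected variable is never perturbed.

**Definition 3.2** (Core). A variable is *always aligned* if it lies in $K$ for every pattern with $\theta\ne\emptyset$. A set $C\subseteq[n]$ is *sealed* if every pattern satisfies $\theta\subseteq C$ or $C\subseteq K$. The *core* $C^*$ is empty if some variable is always aligned. Otherwise it is the smallest nonempty sealed set, which exists by Lem. C.3.

In words, $C$ is sealed if every caption that mentions something outside $C$ also reports all of $C$ correctly.

**Example 3.1.** Take three variables and no perturbation.

| Selected sets that occur | Core |
|---|---|
| $\{1,2,3\}$ | $\emptyset$ |
| $\{1\},\{1,2\},\{1,3\}$ | $\emptyset$ |
| $\{1\},\{2\},\{1,2,3\}$ | $\{1,2\}$ |
| $\{1,2\},\{1,3\},\{2,3\}$ | $\{1,2,3\}$ |

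The second assumption lets the pattern and the perturbed values depend on all of $s$.

**Assumption 3.2** (Full-support misalignment). Let $\lambda$ be $\delta_\bot$ (selection only), $\mathrm{Leb}$ (perturbation only), or $\frac12(\delta_\bot+\mathrm{Leb})$ (both). On the event that the aligned set is $K$, the pair $(s,c_{[n]\setminus K})$ has a sub-probability density $w_K$ with respect to $\mathrm{Leb}^n\otimes\lambda^{[n]\setminus K}$. For $K\ne\emptyset$, $w_K>0$ a.e. Each coordinate is parametrized, in both $s$ and $c$, so that $s_i$ is uniform.

Fixing the argument $s_i=a$ in $w_K$ defines an $L^1$-valued function of $a\in(0,1)$. So does fixing $c_i=a$, when $i\notin K$ and $\lambda\ne\delta_\bot$. Let $\mathcal G_i$ be the σ-algebra on $(0,1)$ generated by these finitely many functions. It is the smallest σ-algebra through which all the $w_K$ depend on $s_i$ and on the numerical value of $c_i$.

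## 4 Global Identifiability under Cross-Modal Misalignment

We measure recovery by the error of the best probe, in the worst case over minimizing sequences. Proofs are in Appx. C.

**Definition 4.1** (Stable identifiability). For a square-integrable feature $\varphi(s)$, let

$$
\mathrm{err}_{\mathcal L}(\varphi)=\sup_{(f_x^m,f_t^m)\text{ minimizing}}\ \limsup_{m\to\infty}\ \mathbb E\,\mathrm{Var}\big(\varphi(s)\mid f_x^m(x)\big).
$$

We say that $\mathcal L$ *stably identifies* $\varphi$ if $\mathrm{err}_{\mathcal L}(\varphi)=0$.

At the other extreme, $\mathrm{err}_{\mathcal L}(\varphi)=\mathrm{Var}\,\varphi$ means that $\mathcal L$ guarantees no positive $R^2$ for any probe.

### 4.1 Identifiability of Latent Semantic Variables

**Theorem 4.1** (The identifiable factor). *For every law $P$ there are σ-algebras $\mathcal I_x\subseteq\sigma(s)$ and $\mathcal I_t\subseteq\sigma(c)$ with the following properties. Put $e_P(\varphi)=\mathbb E\,\mathrm{Var}(\varphi\mid\mathcal I_x)$.*

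*(i) Every objective has a minimizing sequence along which, for all $\varphi$ simultaneously, $\liminf_m\mathbb E\,\mathrm{Var}(\varphi\mid f_x^m(x))\ge e_P(\varphi)$.*

*(ii) The objective (1) attains this bound. Thus, for all $\varphi$,*

$$
\min_{\mathcal L}\ \mathrm{err}_{\mathcal L}(\varphi)=\mathrm{err}_{\mathcal L_{\rm univ}}(\varphi)=e_P(\varphi). \tag{2}
$$

*(iii) If $\psi\in L^2(\mathcal I_t)$, then $\mathbb E[\psi\mid s]\in L^2(\mathcal I_x)$.*

*(iv) For bounded $\varphi$, the map $P\mapsto e_P(\varphi)$ is upper semicontinuous in total variation.*

*The same statements hold with the modalities exchanged.*

*Remark 4.1.* Equation (2) determines $\mathcal I_x$ up to null sets, and we call it the *identifiable factor*. If $P$ has a density with respect to the product of its marginals, $\mathcal I_x$ is the minimal sufficient σ-algebra (Appx. D). An exactly aligned continuous variable rules out such a density, and then the two can be very different.

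For fixed $\mu$, let $\mathcal M$ be the set of all tuples $(p,(q_{\theta,K}))$ in Asm. 3.1. It is a complete metric space under the Lebesgue $L^1$ distance.

**Theorem 4.2** (Identifiability of the core). *Let Asm. 3.1 hold, with any pattern law $\mu$.*

*(i) For every model in $\mathcal M$, $\mathcal I_x\subseteq\sigma(s_{C^*})$. In particular, $\mathcal I_x$ is trivial if some variable is always aligned.*

*(ii) For each $\varepsilon>0$, the models with $e_P(s_i)<\varepsilon$ for all $i\in C^*$ form an open dense subset of $\mathcal M$. Hence $\mathcal I_x=\sigma(s_{C^*})$ on a dense $G_\delta$ set.*

Under full support, no genericity is needed.

**Theorem 4.3** (Exact identifiability under value-dependent misalignment). *Under Asm. 3.2,*

$$
\mathcal I_x=\sigma\big(\{s_i\in G\}:\ G\in\mathcal G_i,\ i\in[n]\big).
$$

*Remark 4.2.* Two values of a variable can therefore be told apart exactly when they relate differently to the other variables or to the misalignment mechanism. Being copied faithfully into the caption does not distinguish them.

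### 4.2 Insights into Cross-Modal Misalignment for Practice

**Corollary 4.1** (Fixed selection). *Let Asm. 3.1 hold with a fixed $\theta\ne\emptyset$. If some selected variable is never perturbed, then $\mathrm{err}_{\mathcal L}(\varphi)=\mathrm{Var}\,\varphi$ for all $\mathcal L$ and $\varphi$. If every selected variable is perturbed with positive probability, then generically $\mathcal I_x=\sigma(s_\theta)$.*

**Insight 4.1** (Accurate captions do not ensure coverage). The setting of [1] requires a nonempty unperturbed block. With fixed selection, stable identification is possible only in the case that this requirement excludes. If some continuous attribute is always reported exactly, a recovery guarantee must also draw on the architecture, the optimizer or a loss that sees the inputs.

**Corollary 4.2** (Missing variables). *Let Asm. 3.2 hold with selection only. Then $\mathcal I_x$ is generated by the $n$ conditional laws of $(s_{-i},\theta)$ given $s_i$. In particular:*

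*(i) If $\Pr(i\in\theta\mid s_i)$ is strictly monotone in $s_i$, then $s_i$ is $\mathcal I_x$-measurable.*

*(ii) Suppose that $s$ is Gaussian before reparametrization and that $\theta$ is independent of $s$. Then $s_i$ is $\mathcal I_x$-measurable if it is correlated with another variable, and is independent of $\mathcal I_x$ otherwise.*

**Proposition 4.1** (The CLIP loss is not optimal). *Suppose that $s$ has a density and $K\ne\emptyset$ a.s. Let $\mathcal L$ be symmetric InfoNCE with cosine similarity, a learned temperature and any batch size, in dimension $d\ge3^n+2$. Then $\mathrm{err}_{\mathcal L}(\varphi)=\mathrm{Var}\,\varphi$ for all $\varphi$. With selection only, $d\ge2n+3$ suffices.*

**Insight 4.2** (Dependence and reporting bias are training signals). Take correlated Gaussian semantics and captions that mention a uniformly random nonempty subset. Objective (1) identifies every variable, while CLIP guarantees nothing. CLIP is satisfied as soon as it can match pairs. A recovery guarantee comes from also preserving how the variables depend on each other and on the captioning process.

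## 5 Conclusion

Every pair distribution has one factor that marks the limit of all joint-embedding objectives, and one objective reaches that limit. Under random selection and perturbation, an always-aligned continuous variable makes the factor trivial. Once every variable is sometimes misaligned, the core is generically recovered, globally and from approximate minimizers. Limitations are discussed in Appx. E.

# Appendices

## A Notation and Terminology

All σ-algebras are taken modulo null sets. Operators converge in the weak operator topology, in which the contractions of a separable Hilbert space form a compact metrizable set.

| Term | Meaning |
|---|---|
| $L^2(s)$, $L^2(c)$ | Square-integrable functions of $s$ and of $c$ |
| $T$ | The operator $T\psi=\mathbb E[\psi(c)\mid s]$, so $\langle\varphi,T\psi\rangle=\mathbb E[\varphi(s)\psi(c)]$ |
| Markov operator | A positive operator with $U1=1$ that preserves means |
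| w.h.p. | With probability tending to one as $m\to\infty$ |

Markov operators are contractions, are closed under products and limits, and are represented by probability kernels.

## B Related Work

**Identifiability in multimodal learning.** The results in [1–4] concern exact minimizers of alignment–entropy objectives. The closest result on random selection is that of Xie et al. [5], who identify unions and intersections of hidden masks. They assume smooth invertible encoders, so retention of the semantics is a hypothesis there. Visibility patterns are also studied in [20]. Gilligan-Lee et al. [6] bound how imperfect alignment constrains partially preserved factors. Global guarantees are known for particular losses and parametric pair laws [7, 8], and through sufficiency when a density ratio exists [12]. Thm. 4.1 covers all objectives and all pair laws.

**Shortcuts.** It is known that information-based and contrastive losses can be satisfied by poor representations [9, 11], and that a few shared bits can suppress other features [10]. The constructions in Prop. 4.1 and Appx. D are versions of that idea. Our contribution is to find exactly what survives all such constructions.

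**Simulation and rigidity.** Imitation is a form of non-interactive simulation [17, 18]. Berg et al. [19] use common parts for simulation and prove a rigidity result for binary sources. The common-bit argument in Appx. C.3 is in the spirit of [17]. Lem. C.1 applies the classical Jacobs–de Leeuw–Glicksberg decomposition [15, Ch. 16] to imitations, and we include a proof. Related rigidity questions for group actions are studied in [16].

## C Proofs

### C.1 Lemmas

An *imitation* is a sequence of Markov operators $U_m$ on $L^2(s)$ and $V_m$ on $L^2(c)$ such that $U_m^*TV_m\to T$. Given $(s,c)$, we may draw *copies* $s^m,c^m$ independently from the two kernels. They have the marginal laws of $s$ and $c$, and

$$
\mathbb E[\varphi(s^m)\psi(c^m)]=\langle U_m\varphi,TV_m\psi\rangle\to\mathbb E[\varphi(s)\psi(c)].
$$

Let $\mathcal S$ be the set of limits $(U,V)$ of convergent imitations.

**Lemma C.1** (Minimal imitation). *There is $(Q_x,Q_t)\in\mathcal S$ consisting of conditional expectations onto σ-algebras $\mathcal I_x,\mathcal I_t$, such that every $(U,V)\in\mathcal S$ maps $L^2(\mathcal I_x)$ and $L^2(\mathcal I_t)$ isometrically onto themselves. In particular,*

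$$
L^2(\mathcal I_x)\subseteq\operatorname{ran}U\quad\text{for all }(U,V)\in\mathcal S. \tag{3}
$$

*Proof.* Let $\mathcal C$ be the closure of the set of triples $(U,V,U^*TV)$ with $U,V$ Markov. Then $\mathcal S=\{(U,V):(U,V,T)\in\mathcal C\}$ is compact and contains the identity.

Let an imitation $(U_m,V_m)$ converge to $(U,V)$, and let $U',V'$ be Markov. Taking limits along $(U_mU',V_mV')$ gives $(UU',VV',U'^*TV')\in\mathcal C$. Letting $(U',V')$ run through a second convergent imitation shows that $\mathcal S$ is a semigroup.

Regard its elements as operators $W=U\oplus V$, and fix an orthonormal basis $(e_j)$. The function $W\mapsto\sum_j2^{-j}\|We_j\|^2$ is lower semicontinuous, so its set $\mathcal J$ of minimizers on $\mathcal S$ is nonempty and compact. For $W\in\mathcal J$ and $W'\in\mathcal S$, contractivity and minimality give $W'W\in\mathcal J$ and $\|W'We_j\|=\|We_j\|$ for all $j$.

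By the Ellis–Numakura lemma, a nonempty compact Hausdorff semigroup with separately continuous multiplication contains an idempotent. Let $Q=Q_x\oplus Q_t\in\mathcal J$ be one. An idempotent Markov operator is a conditional expectation [15, Ch. 13], which defines $\mathcal I_x$ and $\mathcal I_t$.

Let $W\in\mathcal S$. The vectors whose norm it preserves form the closed subspace $\ker(I-W^*W)$. This subspace contains every $Qe_j$, so $W$ is isometric on $\operatorname{ran}Q$. The same holds for $QW\in\mathcal S$. For $h\in\operatorname{ran}Q$ we get $\|QWh\|=\|Wh\|$, and so $Wh\in\operatorname{ran}Q$.

Finally, choose $k_1<k_2<\cdots$ such that $W^{k_i}$ converges. The limit lies in $\mathcal S$ and preserves $\|h\|$, so $W^{k_i}h$ converges in norm. By isometry, $\|W^{k_{i+1}-k_i}h-h\|\to0$. Since $W(\operatorname{ran}Q)$ is closed, it contains $h$. ∎

From now on, $\mathcal I_x$ and $\mathcal I_t$ denote these σ-algebras.

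**Lemma C.2** (Scrambling). *Partition each coordinate interval into finitely many Borel cells of positive length. Suppose that, given the pattern and all the cells, the $s_i$ and the perturbed values are independent and uniform on their cells. Then $\mathcal I_x$ is contained in the σ-algebra generated by the cells of $s$.*

*Proof.* Identify each cell with $(0,1)$ as a probability space. Apply $u\mapsto2^mu\bmod1$ inside the cells, to every coordinate of $s$ and every numerical coordinate of $c$. This preserves $P$, so it defines an imitation. Products of doubling maps are mixing, so $U_m$ converges to the conditional expectation given the cells. Pass to a subsequence on which $V_m$ converges, and apply (3). ∎

**Lemma C.3** (Existence of the core). *If no variable is always aligned, there is a smallest nonempty sealed set.*

*Proof.* The set $[n]$ is sealed, and intersections of sealed sets are sealed. It remains to rule out two disjoint nonempty sealed sets $C,C'$. A nonempty $\theta$ fails to be contained in one of them, say $C$. Then $C\subseteq K\subseteq\theta$, so $\theta\not\subseteq C'$, and $C'\subseteq K$ too. Every variable in $C\cup C'$ would be always aligned. ∎

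The next lemma concerns the finite version of Asm. 3.1. The state $y\in[N]^n$, with $N\ge2$, has law $\bar p$, and perturbations use channels $\bar q_{\theta,K}(\cdot\mid y_A)$. A caption is a pair $z=(\theta,z_\theta)$, and its *cylinder* is $\{y:y_\theta=z_\theta\}$. A partition of the states together with a partition of the captions is *equitable* if:

- **(E1)** for each caption class $b$, $\Pr(b\mid y)$ is constant on each state class;
- **(E2)** for each state class $a$ and captions $z,z'$ in one class, $\Pr(a,z)\Pr(z')=\Pr(a,z')\Pr(z)$.

**Lemma C.4** (Equitable partitions). *Suppose that no variable is always aligned. If a pair of partitions is equitable for all $(\bar p,\bar q)$ and has at least two state classes, then the class of $y$ determines $y_{C^*}$.*

*Proof.* Let $D(y)$ be the set of coordinates that are constant on the class of $y$. For a pattern $(\theta,K)$, put $Y=\{y':y'_K=y_K\}$. We claim:

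$$
\text{if }Y\text{ meets two classes, then }\theta\subseteq D(y). \tag{4}
$$

Let $z=(\theta,y_\theta)$. Suppose that its class contains another caption $z'$, with cylinder $Y'$.

*Case $Y\not\subseteq Y'$.* There are $y^1\in Y\setminus Y'$ and $y^2\in Y'$ in different classes, since otherwise $Y\cup Y'$ would lie in one class. Let $\bar p$ be uniform on $\{y^1,y^2\}$. Let the channel of $(\theta,K)$ output $y_A$ with probability $\frac12$ and copy its input otherwise. Let all other channels copy. Then $y^1$ can produce $z$ but not $z'$, while $y^2$ can produce $z'$. The class of $y^1$ violates (E2).

*Case $Y\subseteq Y'$.* The cylinder of $z$ is a proper subset of $Y'$, and $Y'$ meets two classes. As before, there are states in different classes, $y^2$ in the cylinder of $z$ and $y^1$ in the rest of $Y'$. Let $\bar p$ be uniform on them and let all channels copy. Then $y^1$ can produce $z'$ but not $z$, while $y^2$ can produce $z$. Again (E2) fails.

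So $\{z\}$ is a class. With copying channels, $\Pr(z\mid y')$ is positive exactly when $y'_\theta=y_\theta$. Now (E1) gives (4).

If $D(y)\not\subseteq K$, changing a coordinate in $D(y)\setminus K$ shows that $Y$ meets two classes. By (4), $D(y)$ is therefore sealed.

Suppose that $D(y)=\emptyset$. By (4), for each pattern with $\theta\neq\emptyset$, the class of $y$ is closed under changing coordinates outside $K$. Every coordinate lies outside some such $K$, so there is only one class, a contradiction. Hence $D(y)\supseteq C^*$. ∎

**Lemma C.5** (Collisions). *Let $\delta_m\to0$. Let $X_m$ be real random variables with $\sup_{m,a}\Pr(X_m\in[0,1],\,|X_m-a|\le\delta)\le\omega(\delta)$, where $\omega(\delta)\to0$ as $\delta\to0$. If $Y_m$ and $Y_m'$ are independent of each other, then*

$$
\Pr\big(X_m\in[0,1],\ |X_m-Y_m|\le\delta_m,\ |X_m-Y'_m|\le\delta_m\big)\to0 .
$$

*Proof.* Call $a$ heavy if $\Pr(|Y_m-a|\le2\delta_m)\ge\varepsilon$. A maximal set of heavy points with mutual distances greater than $4\delta_m$ has at most $1/\varepsilon$ elements. By independence, the part of the event where $Y_m'$ is not heavy has probability at most $\varepsilon$. On the rest, $X_m$ is within $5\delta_m$ of the maximal set. The total is at most $\varepsilon+\omega(5\delta_m)/\varepsilon$. ∎

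### C.2 Proof of Theorem 4.1

Fix an imitation $(U_m,V_m)\to(Q_x,Q_t)$.

**Step 1** (The bound for every objective). Let $\varepsilon>0$. Round a nearly optimal encoder pair to a fine net of $\mathcal Z$. By upper semicontinuity, this gives finite-valued encoders whose loss is less than $\varepsilon$ above the infimum. Let $\alpha_k(s)$ and $\beta_l(c)$ be the conditional probabilities of their values, discarding values of probability zero.

Define new encoders that output the same values with conditional probabilities $U_m\alpha_k(s)$ and $V_m\beta_l(c)$. They are deterministic functions of $x$ and $t$, because $m_x$ and $m_t$ supply the randomness. Their joint probabilities $\langle U_m\alpha_k,TV_m\beta_l\rangle$ converge to the original ones. Their loss is therefore also within $\varepsilon$ of the infimum for large $m$.

If $Q_x\varphi=0$, then

$$
\big\|\mathbb E[\varphi\mid f^m_x]\big\|^2=\sum_k\frac{\langle\varphi,U_m\alpha_k\rangle^2}{\mathbb E\alpha_k}\longrightarrow\sum_k\frac{\langle\varphi,Q_x\alpha_k\rangle^2}{\mathbb E\alpha_k}=0 .
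$$

Diagonalizing over $\varepsilon$ and a countable dense subset of $\ker Q_x$ gives one minimizing sequence with this property on all of $\ker Q_x$. For general $\varphi$ it follows that $\limsup\|\mathbb E[\varphi\mid f_x^m]\|\le\|Q_x\varphi\|$. Since $e_P(\varphi)=\|\varphi\|^2-\|Q_x\varphi\|^2$, this proves (i).

**Step 2** (Minimizers of (1) yield imitations). The $j$-th term of (1) is at least

$$
d_j=\inf_{\alpha,\beta}\|\mathbb E[\alpha(s)\beta(c)^\top]-\Gamma_j\|_F^2,
$$

where $\alpha,\beta$ are Borel and simplex-valued. Encoders that inject $s$ and $c$ into $\mathcal Z$ attain all the $d_j$ at once, because continuous heads approximate Borel heads in $L^1$. Along any minimizing sequence, each term therefore tends to $d_j$.

Take refining finite partitions $(\xi_k)$ of the $s$-space and $(\eta_l)$ of the $c$-space that generate the Borel sets, indexed by a level $\ell$. Discard null cells. At a fixed level, let $\Gamma_{kl}=P(\xi_k\times\eta_l)$, with marginals $\pi,\pi'$. Since $d_j\le\|\Gamma-\Gamma_j\|_F^2$ and $\Gamma_j$ can be arbitrarily close to $\Gamma$, the minimizing sequence admits heads with $\mathbb E[ab^\top]\to\Gamma$.

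We may assume $\mathbb Ea=\pi$ exactly. To arrange this, replace $a$ by $(1-\gamma)a+\pi-(1-\gamma)\mathbb Ea$, with $\gamma\to0$ chosen so that $\pi\ge(1-\gamma)\mathbb Ea$. Treat $b$ likewise. For each $\ell$, choose a late member of the sequence, and heads, with $|\mathbb E[a_kb_l]-\Gamma_{kl}|\le\pi_k\pi'_l/\ell$. Put

$$
R_\ell\varphi=\sum_ka_k(f_x(x))\,\mathbb E[\varphi\mid\xi_k],\qquad \tilde U_\ell\varphi=\mathbb E[R_\ell\varphi\mid s],
$$

and define $\tilde V_\ell$ similarly. These operators are Markov, and $\|R_\ell\varphi\|\le\|\varphi\|$ by Jensen's inequality. Moreover, $\langle\tilde U_\ell\varphi,T\tilde V_\ell\psi\rangle$ is within $\|\varphi\|\|\psi\|/\ell$ of $\sum_{k,l}\Gamma_{kl}\mathbb E[\varphi\mid\xi_k]\mathbb E[\psi\mid\eta_l]$. By martingale convergence, $(\tilde U_\ell,\tilde V_\ell)$ is an imitation.

**Step 3** (Recovery). Pass to a subsequence with limit $(U,V)\in\mathcal S$. For $\varphi\in L^2(\mathcal I_x)$, Lem. C.1 gives $\varphi'$ with $U\varphi'=\varphi$ and $\|\varphi'\|=\|\varphi\|$. Then

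$$
\mathbb E(R_\ell\varphi'-\varphi)^2\le2\|\varphi\|^2-2\langle\tilde U_\ell\varphi',\varphi\rangle\to0 .
$$

The variable $R_\ell\varphi'$ is a function of the embedding. The argument applies to every subsequence of the minimizing sequence, so the probe error for $\varphi$ tends to zero along the whole sequence. For general $\varphi$, predicting $Q_x\varphi$ gives limiting error at most $e_P(\varphi)$. This proves (ii).

**Step 4** (Cross-modal prediction). If $\psi\in L^2(\mathcal I_t)$, then $V_m\psi\to\psi$ weakly and $\|V_m\psi\|\le\|\psi\|$, so the convergence is in norm. For all $\varphi$,

$$
\langle\varphi,T\psi\rangle=\lim\langle U_m\varphi,TV_m\psi\rangle=\langle Q_x\varphi,T\psi\rangle .
$$

Hence $Q_xT\psi=T\psi$, which is (iii).

**Step 5** (Semicontinuity). Let $P,P'$ have total variation distance $\eta$. For any fixed encoders, the two values of (1) differ by at most $6\eta$, and the two probe errors differ by at most $4\|\varphi\|_\infty^2\eta$. A minimizing sequence for $P'$ is thus asymptotically within $12\eta$ of optimal for $P$. Applying (ii) to both laws and letting $\eta\to0$ proves (iv). All five steps are symmetric in the modalities. ∎

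### C.3 Proof of Theorem 4.2

**Step 1** (An always-aligned variable). Let $s_k$ be always aligned, with distribution function $F$. Put $u_m=2^mF(s_k)\bmod1$, and let $s'=H(u_m)$, where $H$ pushes the uniform law to $p$. The image side outputs $s'$. If the caption is nonempty, the text side can also compute $s'$, and it draws a fresh nonempty caption for $s'$. An empty caption stays empty.

The pattern is independent of $s$, so the new pair has law $P$. By mixing, $U_m\varphi=\varphi(H(u_m))$ tends weakly to $\mathbb E\varphi$. By (3), $\mathcal I_x$ is trivial.

From now on, assume that no variable is always aligned.

**Step 2** (Variables outside the core). Put $C=C^*$ and partition $(0,1)^C$ into dyadic cubes of side $2^{-m}$. Within each cube, $s_C$ is atomless. There is therefore a function $s'$ of $s_C$ whose conditional law, given the cube, equals that of $s$. Thus $s'\sim p$, and $s'_C$ lies in the same cube as $s_C$.

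The image side outputs $s'$. If $\theta\subseteq C$, the text side keeps its caption. Otherwise $C\subseteq K$, so it computes $s'$ and draws a fresh caption for $s'$, conditioned on $\theta\not\subseteq C$. Both marginals are preserved, and so is the joint law on $\{\theta\not\subseteq C\}$.

On the remaining event, $g=\mathbb E[\psi(c)1\{\theta\subseteq C\}\mid s]$ depends only on $s_C$. Let $g_m$ be its conditional expectation given the cube. Then

$$
\big|\mathbb E[\varphi(s')g(s_C)]-\mathbb E[\varphi(s')g(s'_C)]\big|\le2\|\varphi\|\,\|g-g_m\|\to0 .
$$

So this is an imitation, and every $U_m$ has range in $L^2(s_C)$. Taking a convergent subsequence and applying (3) proves (i).

The map from $\mathcal M$ to $P$ is continuous in total variation, so openness in (ii) follows from Thm. 4.1(iv). It remains to prove density. Call a model an *$N$-grid model* if $p$ and all the $q_{\theta,K}$ are positive and constant on the grid cubes of side $1/N$. Every model is a limit of such models as $N\to\infty$.

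**Step 3** (A dense set of models with an identifiable bit). Take a grid model, and let $J_1=(0,\gamma)$ and $J_0=[\gamma,1)$. Restrict $p$ to $J_0^n\cup J_1^n$. For $s_A\in J_r^A$, restrict $q_{\theta,K}(\cdot\mid s_A)$ to $J_r^A$. After renormalization, this model tends to the original one as $\gamma\to0$.

Let $b=1\{s\in J_1^n\}$, whose mean $\beta$ lies in $(0,\frac12)$ for small $\gamma$. A nonempty caption determines $b$. Let $\tilde b(c)$ be that value, and set $\tilde b=*$ for the empty caption.

Take an imitation converging to $(Q_x,Q_t)$, and put $b_m=b(s^m)$ and $\tilde b_m=\tilde b(c^m)$. Then $\Pr(\tilde b_m\notin\{*,b_m\})\to0$. Given $\theta=\emptyset$, the two labels are independent and $b_m$ is Bernoulli$(\beta)$. Hence $\Pr(\theta=\emptyset,\tilde b_m\ne*)\to0$. Since $\Pr(\tilde b_m=*)=\Pr(\theta=\emptyset)$, we conclude that $\Pr(\theta\ne\emptyset,\tilde b_m\ne b_m)\to0$.

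With $h_m=U_mb$ and $g_m=V_m1\{\tilde b=1\}$, this gives

$$
\mathbb E\big[h_m(1-g_m)+(1-h_m)g_m;\ \theta\ne\emptyset\big]\to0 .
$$

The integrand dominates both $|h_m-g_m|$ and $\min(h_m,1-h_m)$.

Fix a cluster $J_r^n$ and a pattern with $\theta\ne\emptyset$. The density of $(s,c_A)$ is bounded below on $J_r^n\times J_r^A$, and $g_m$ depends only on $(s_K,c_A)$. Integrating out $c_A$ gives $\|h_m-E_Kh_m\|_1\to0$, where $E_K$ is conditional expectation given $s_K$ under the uniform law on $J_r^n$.

These operators are contractions with $E_KE_{K'}=E_{K\cap K'}$, and the sets $K$ have empty intersection. Along a subsequence, $h_m$ therefore converges to a constant on each cluster, and each constant is $0$ or $1$. The condition $\mathbb Eh_m=\beta$ forces $h_m\to b$. Thus $Q_xb=b$, and $e_P(b)=0<\mathrm{Var}\,b$.

By Thm. 4.1(iv), the inequality $e_P(b)<\mathrm{Var}\,b$ persists near this model. Hence $\mathcal I_x$ is nontrivial on an open dense set $\mathcal O\subseteq\mathcal M$.

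**Step 4** (From one bit to the core). Any nonempty open subset of $\mathcal O$ contains an $N$-grid model with $N\ge 2$ and $N^{-2}<\varepsilon$. Its cells follow the finite model of Lem. C.4.

For each of the finitely many pairs of partitions, (E1) and (E2) are polynomial equations in $(\bar p,\bar q)$. They hold either for all parameters or only on a nowhere dense set. Perturb the grid model, within the open set, to avoid all these nowhere dense sets.

By Lem. C.2, $\mathcal I_x$ is given by a partition of $[N]^n$, and it has at least two classes. Intersecting $\mathcal I_t$ with the σ-algebra of caption cells gives a partition of the finite captions. In a grid model, $T$ and $T^*$ send functions of cells to functions of cells. By Thm. 4.1(iii), the two partitions are equitable.

By our choice of model, they are then equitable for all parameters. Lem. C.4 shows that $\mathcal I_x$ determines the cell of $s_i$ for every $i\in C^*$. Hence $e_P(s_i)\le N^{-2}<\varepsilon$, which proves density. Baire's theorem and (i) give the last assertion. ∎

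### C.4 Proof of Theorem 4.3

Let $\mathcal G$ denote the σ-algebra on the right-hand side.

**Step 1** (The inclusion $\mathcal I_x\subseteq\mathcal G$). Choose finite partitions increasing to each $\mathcal G_i$. Average every $w_K$ over the resulting product cells, with $\{\bot\}$ as a separate cell. By martingale convergence, the resulting laws $P_\ell$ tend to $P$ in total variation. Lem. C.2 applies to each $P_\ell$. For bounded $\varphi$, Thm. 4.1(iv) gives

$$
e_P(\varphi)\ge\limsup_\ell e_{P_\ell}(\varphi)\ge\lim_\ell\mathbb E_{P_\ell}\mathrm{Var}_{P_\ell}(\varphi\mid\mathcal G)=\mathbb E\,\mathrm{Var}(\varphi\mid\mathcal G).
$$

So every bounded $\mathcal I_x$-measurable function is $\mathcal G$-measurable.

**Step 2** (Matching slots). Take an imitation converging to $(Q_x,Q_t)$, and represent $\bot$ by the number $2$. Then $(s^m,c^m)\to(s,c)$ in law. By Skorokhod's representation, we can choose $\delta_m\to0$ slowly enough that

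$$
M(s,c):=\{i:|s_i^m-c_i^m|\le\delta_m\}
$$

satisfies $(s^m,c^m,M(s,c))\to(s,c,K)$ in law. When several images and captions are considered together, each receives one copy, drawn independently.

A *reference pair of type $K$* has $s$ uniform, $c_K=s_K$, and the other $c_i$ drawn independently from $\lambda$. The law $P$ on the event of aligned set $K$ is absolutely continuous with respect to this reference law, and equivalent to it if $K\neq\emptyset$. Statements holding w.h.p. transfer accordingly.

The coordinates of the copy of a uniform image satisfy the hypothesis on $X_m$ in Lem. C.5. Indeed, under $P$ they have fixed atomless laws, and the uniform law is absolutely continuous with respect to the law of $s$. The same holds for a caption uniform on $(0,1)^n$, because $w_{[n]}>0$.

**Step 3** (A permutation of the slots). For type $\emptyset$ the two copies are independent, so $M=\emptyset$ w.h.p. Under $P$ we have $\Pr(M=\emptyset)\to\Pr(K=\emptyset)$. Therefore $M\ne\emptyset$ w.h.p. for every nonempty type.

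Attach to one uniform image $s$ captions $c^{(1)},\dots,c^{(n)}$ of types $\{1\},\dots,\{n\}$, using independent randomness. These captions are mutually independent. By Lem. C.5, the $n$ nonempty sets $M(s,c^{(j)})\subseteq[n]$ are disjoint w.h.p. They are thus distinct singletons.

Each singleton is determined by the other $n-1$. Consequently, a second caption $\hat c$ of type $\{j\}$ for the same image satisfies

$$
M(s,\hat c)=M(s,c^{(j)})\quad\text{w.h.p.} \tag{5}
$$

**Step 4** (The permutation is deterministic). We first show that the sets $M(s,c^{(j)})$ agree w.h.p. with $n$ independent random sets.

If $\lambda=\delta_\bot$, every reported slot matches in the limit law. So $M(s,c^{(j)})$ is w.h.p. the set of reported slots in the copy of $c^{(j)}$, and these sets are independent.

Otherwise, repeat Step 3 with the modalities exchanged. Attach to a caption uniform on $(0,1)^n$ one image of each type $\{j\}$. Each such pair is a reference pair conditioned on having no $\bot$, an event of fixed positive probability. The analogue of (5) says that two images of type $\{j\}$ for this caption match the same slot w.h.p.

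Now draw a caption $\hat c^{(j)}$ and an image $\hat s^{(j)}$ whose $j$-th coordinates equal $s_j$ and whose other coordinates are fresh and uniform. Then, w.h.p.,

$$
M(s,c^{(j)})=M(s,\hat c^{(j)})=M(\hat s^{(j)},\hat c^{(j)}).
$$

The last sets are independent across $j$.

In either case, pass to a subsequence on which the laws of the independent sets converge. Independent draws from the limit laws are a.s. distinct singletons. The $n$ supports are thus disjoint, and each consists of one slot. So there is a fixed permutation $\tau$ with $M(s,c^{(j)})=\{\tau(j)\}$ w.h.p.

A caption of type $K$ is independent of $c^{(j)}$ when $j\notin K$. By Lem. C.5, its matching set is contained in $\tau(K)$ w.h.p. Under $P$ we have $\mathbb E|M|\to\mathbb E|K|$, so

$$
M(s,c)=\tau(K)\quad\text{w.h.p.} \tag{6}
$$

**Step 5** (The imitation acts coordinatewise). Let $Y$ be slot $\tau(j)$ of the copy of $c^{(j)}$, and put $h_j^m(s_j)=\mathbb E[\min(Y,1)\mid s_j]$. Given $s_j$, the variable $Y$ is independent of $(s,s^m)$. Since $Y-s^m_{\tau(j)}\to0$ in probability, Jensen's inequality gives

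$$
s^m_{\tau(j)}-h_j^m(s_j)\to0\quad\text{in probability.} \tag{7}
$$

Set $h_j^m(\bot)=\bot$. We claim that also

$$
c^m_{\tau(j)}-h_j^m(c_j)\to0\quad\text{in probability.} \tag{8}
$$

For types $K\ni j$, this follows from (6) and (7). For $j\notin K$, the reference law of the caption restricted to $\{c_j\ne\bot\}$ is a multiple of its law for type $K\cup\{j\}$. Since (8) involves only the caption and its copy, it holds on $\{c_j\ne\bot\}$ for all types.

In particular, the reported slots of $c^m$ contain $\tau(\theta)$ w.h.p. As $c^m$ and $c$ have the same law, they equal $\tau(\theta)$ w.h.p. This proves (8).

**Step 6** (The inclusion $\mathcal G\subseteq\mathcal I_x$). For continuous $\varphi$ on $[0,1]$, (7) shows that $\varphi(h_j^m(s_j))$ converges weakly to $Q_x[\varphi(s_{\tau(j)})]$. By density, $Q_x$ maps $L^2(s_{\tau(j)})$ into $L^2(s_j)$. Write $Q_j$ for the induced operator on $L^2(0,1)$, and extend it by $Q_j\psi(\bot)=\psi(\bot)$.

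Products of bounded, weakly convergent sequences in separate variables converge against every integrable function. Combining this fact with (6)–(8) and the convergence in law of Step 2 gives

$$
\int w_{\tau(K)}\prod_j\varphi_j(s_{\tau(j)})\prod_{j\notin K}\psi_j(c_{\tau(j)})
=\int w_K\prod_jQ_j\varphi_j(s_j)\prod_{j\notin K}Q_j\psi_j(c_j) \tag{9}
$$

for continuous $\varphi_j,\psi_j$. By bounded approximation, (9) extends to bounded Borel functions.

Let $\mathcal H_i=\mathcal I_x\cap\sigma(s_i)$, viewed as a σ-algebra on $(0,1)$. If $\tau(j)=j$, then $Q_j$ is conditional expectation given $\mathcal H_j$.

If $\tau(j)\ne j$, the function $Q_x[\varphi(s_{\tau(j)})]$ lies in $L^2(s_j)$. It is fixed by $Q_x$, so it also lies in $L^2(s_{\tau^{-1}(j)})$. These are different coordinates and $s$ has a positive density, so the function is the constant $\int\varphi$.

In both cases, $Q_j\varphi$ depends only on $\mathbb E[\varphi\mid\mathcal H_{\tau(j)}]$. The left side of (9) is therefore unchanged when any test function is replaced, on $(0,1)$, by this conditional expectation. Hence every $w_K$ depends on $s_i$ and on the numerical value of $c_i$ only through $\mathcal H_i$. By minimality, $\mathcal G_i\subseteq\mathcal H_i$. ∎

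### C.5 Proofs of the Corollaries and Proposition 4.1

*Corollary 4.1.* In the first case a variable is always aligned, so Thms. 4.2(i) and 4.1(i) apply. In the second, no nonempty set is contained in every $K$. Every nonempty sealed set then contains $\theta$, and $\theta$ itself is sealed. So $C^*=\theta$. ∎

*Corollary 4.2.* Here $w_K(s)$ is the joint density of $s$ and the event $\theta=K$. As $s_i$ is uniform, the sections at $s_i=a$ give the conditional law of $(s_{-i},\theta)$. This proves the general statement.

In (i), this conditional law determines $s_i$. In (ii), a nonzero correlation with $s_j$ makes the Gaussian regression of $s_j$ on $s_i$ injective. If all correlations with $s_i$ vanish, then $\mathcal G_i$ is trivial and $\mathcal I_x\subseteq\sigma(s_{-i})$, which is independent of $s_i$. ∎

*Proposition 4.1.* Consider the score

$$
-\prod_{i\in\theta}\big(1-\cos(2\pi2^m(s_i-c_i))\big).
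$$

It is an inner product of bounded vectors in $\mathbb R^{3^n}$, one depending on $s$ and the other on $c$. Adding one padding coordinate per modality makes both norms constant, so the score is a positive multiple of a cosine similarity. With selection only, replace the product by a sum, which uses $2n+1$ coordinates before padding.

The score is $0$ on matched pairs and a.s. negative on independent pairs. As the temperature tends to zero, the loss tends to its infimum $0$ by dominated convergence. This holds for each $m$.

The image embedding depends only on $(2^ms_i\bmod1)_{i\le n}$. The σ-algebras generated by these vectors decrease to a trivial one, by Kolmogorov's zero–one law and absolute continuity. Reverse martingale convergence gives $\mathbb E[\varphi\mid f_x^m]\to\mathbb E\varphi$. ∎

## D Scope of the Recovery and Objective Claims

**Discontinuous objectives.** Suppose that an atomless $s_k$ is aligned in every pair, as in [1]. Given any embedding law $\nu$, choose a Borel map $(G_x,G_t)$ that pushes the uniform law to $\nu$. With $u_m$ as in Appx. C.3, the encoders $G_x(u_m)$ and $G_t(u_m)$ have joint law exactly $\nu$. Also $\mathbb E[\varphi\mid u_m]\to\mathbb E\varphi$, by reverse martingale convergence.

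The negative part of Cor. 4.1 thus holds for every function of $\nu$, including the alignment–entropy objective. This is consistent with [1], whose theorem concerns local invertibility of smooth exact minimizers.

**Smooth encoders.** Suppose that observations are Euclidean and $\mathcal Z$ is a sphere of positive dimension. A finite-valued encoder agrees with a smooth one outside a set of arbitrarily small probability. To see this, choose compact subsets of its level sets, separate them by a smooth real function, and compose with a smooth path through the values. This raises the loss, and lowers the probe error of any given feature, by arbitrarily little. So Thm. 4.1 also holds for smooth encoders.

**Relation to sufficiency.** Let $r$ be the density of the absolutely continuous part of $P$ with respect to $P_s\otimes P_c$. Let $\bar r$ be its conditional expectation given $\mathcal I_x\otimes\mathcal I_t$ under that product. For bounded $\varphi,\psi\ge0$ and an imitation converging to $(Q_x,Q_t)$,

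$$
\mathbb E[\varphi\psi]\ge\lim_m\int r\,(U_m\varphi)(V_m\psi)\,d(P_s\otimes P_c)=\int\bar r\,\varphi\psi\,d(P_s\otimes P_c).
$$

Hence $r\ge\bar r$, and equality of their integrals gives $r=\bar r$.

Conversely, let $E$ be conditional expectation onto the minimal sufficient σ-algebra, which is generated by the conditional law of $c$ given $s$. Then $ET=T$, so $(E,I)\in\mathcal S$ and (3) applies. Thus $\mathcal I_x$ is always contained in that σ-algebra, and equals it when $P\ll P_s\otimes P_c$.

## E Discussions

**Limitations.** Our results concern population losses and the worst minimizing sequence. They give no rates and do not say which encoder gradient descent finds. Reconstruction losses, weight decay and restricted architectures fall outside Definition 2.1. The negative results use exact agreement of continuous values. Stable identifiability guarantees that a feature is retained, not that other features are removed. Genericity in Thm. 4.2 is topological and does not certify a particular density, whereas Thm. 4.3 does so under full support.

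**Future directions.** Objective (1) has infinitely many heads and is not proposed as a training recipe. The proof of Thm. 4.3 suggests a practical substitute, which would align individual slots and preserve the dependence among them. Whether a finite loss of this kind attains the identifiable factor, and at what sample cost, remains open.
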